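# A Square-Root Law for Long Skip Connections: The SGD Training Time of Infinitely Wide ReLU UNets in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinking the long skip connections (LSCs) of a UNet speeds up diffusion training in experiments. Existing explanations bound features and gradients, but do not say how long training takes. We determine the training time, up to constant factors, for every schedule of nonnegative coefficients $\kappa_1,\dots,\kappa_N$, where $\kappa_N>0$ weights the middle block. We study a fully connected ReLU UNet in the infinite-width kernel regime, trained by constant-step SGD on the noise-prediction loss. Inputs are normalized, and the data are bounded and of fixed dimension $d\ge9$. At the best step size, the number of steps needed to reach any fixed nontrivial expected excess loss is of order

$$D(\kappa)=\Big(\sum\nolimits_j\kappa_j^2\Big/\sum\nolimits_j\kappa_j^2j^{-2}\Big)^{1/2}.$$

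The constants do not depend on the depth, the coefficients or the batch size. Training therefore takes order $N$ steps without LSCs, order $\sqrt N$ steps with unit or uniformly scaled LSCs, and a bounded number of steps with exponentially decaying LSCs. Prescribed blockwise and time-varying step sizes still require order $D(\kappa)$ samples, provided that no step overshoots on its own batch.

## 1 Introduction

A diffusion model (DM) is trained to recover the Gaussian noise added to a data point [2]. The predictor is often a UNet [3] or a transformer with the same wiring [4], in which LSCs carry encoder features to the matching decoder blocks. The weights placed on these connections matter in practice. Some models use the factor $1/\sqrt2$ [5]. Huang, Zhou, Yan and Lin [1] proposed the exponential schedule $\kappa_i=\kappa^{i-1}$, called constant scaling (CS). They reported training that is about 1.5 times faster, and much worse results when the schedule is reversed.

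**Motivation.** The analysis in [1] bounds hidden features and gradients in terms of $\sum_j\kappa_j^2$, and bounds sensitivity to the input. Such estimates cannot establish an acceleration. A large gradient might be offset by a small step size, and comparing two upper bounds does not show that either network is slow. Three questions remain:

1. Is the standard UNet slower even after its step size is tuned?
2. If so, by how much?
3. Exactly which schedules remove the slowdown?

**Contribution.** We answer these questions for a version of the fully connected ReLU model of [1], in the infinite-width kernel regime and under the data assumptions of Section 2. Define the *effective depth* $D=D(\kappa)\in[1,N]$ by

$$D^2=\frac{\sum_{j=1}^N\kappa_j^2}{\sum_{j=1}^N\kappa_j^2/j^2}.\tag{1}$$

Our main result, Theorem 3.3, has two halves. With any constant step size, $o(D)$ steps of SGD achieve at most a vanishing fraction of the possible improvement over the zero predictor. With a suitable step size, $O(D)$ steps bring the expected loss within any fixed distance of the Bayes optimum. Both halves hold for every schedule and batch size, with all layers trained.

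For the standard UNet, $D\sim\sqrt{6N}/\pi$. The square root comes from the ReLU gates of the decoder. The input affects only a fraction of order $D^{-2}$ of the energy entering the last decoder block, but it switches a fraction of order $D^{-1}$ of that block's gates. These gates modulate the gradient of every earlier layer. The main technical step is to show that the effects of all decoder levels add up to order $1/D$, with no regularity assumption on the schedule.

Theorem 3.4 shows that prescribed blockwise learning rates that do not overshoot cannot reduce the number of samples below order $D$. Section 4 characterizes the schedules whose training time is independent of depth.

## 2 Preliminaries and other related works

**Diffusion model.** Let $\mathbf x_0\in\mathbb R^d$ have any distribution with bounded support, such as the empirical distribution of a dataset. We assume $d\ge9$ throughout. Let $t$ be uniform on a finite set of noise levels with $\bar\alpha_t\in(0,1)$, and let $\epsilon\sim\mathcal N(0,I_d)$, all independent. The network receives

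$$\xi=\tfrac1{\sqrt2}\big(1,\;v/\|v\|\big),\qquad v=(\mathbf x_t,t,1),\qquad \mathbf x_t=\sqrt{\bar\alpha_t}\,\mathbf x_0+\sqrt{1-\bar\alpha_t}\,\epsilon .$$

This normalization loses no information about $(\mathbf x_t,t)$. It gives $\|\xi\|=1$ and $\langle\xi,\xi'\rangle\in[0,1]$. Let $\mu$ be the law of $\xi$. Norms of functions are taken in $L^2(\mu)$.

The optimal predictor $f^*=\mathbb E[\epsilon\mid\xi]$ has mean zero. Put $G=\|f^*\|^2\le d$. We have $G>0$, because $\epsilon$ is correlated with $\mathbf x_t$. The loss is

$$\mathbb E|f(\xi)-\epsilon|^2=d-G+\|f-f^*\|^2.$$

We call the last term the *excess loss*. The zero predictor has excess loss $G$.

**UNet-alike network.** A *schedule* is a vector $\kappa\in[0,1]^N$ with $\max_j\kappa_j=1$ and $\kappa_N>0$. The normalization of the maximum only fixes the scale of the output. The network $F$ is

$$u_0=\sqrt m\,\xi,\quad u_i=a_i(u_{i-1}),\quad z_N=\kappa_Nu_N,\quad z_i=\kappa_iu_i+b_{i+1}(z_{i+1}),\quad F=b_1(z_1).\tag{2}$$

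Each block has the form $W_l\phi(W_{l-1}\cdots\phi(W_1\,\cdot))$, where $\phi$ is the ReLU and $l\ge2$ is fixed. Hidden layers have width $m$, and the output has dimension $d$. The initial entries are independent centered Gaussians, with variance $2/m$ in $W_1,\dots,W_{l-1}$ and $1/m$ in $W_l$.

Apart from the input normalization, this differs from the model of [1] in three ways. The data dimension is separate from the width. Level $N$ serves as the middle block, so the convention of [1] is $\kappa_N=1$. Finally, the variance $1/m$ in $W_l$ prevents each block from doubling the squared signal.

Each SGD step draws a fresh batch $\mathcal B_n$ of $B$ independent pairs $(\xi,\epsilon)$ and performs

$$W\leftarrow W-\frac\eta m\nabla_W\frac1{2B}\sum_{(\xi,\epsilon)\in\mathcal B_n}|F(\xi)-\epsilon|^2 .$$

**Infinite-width limit.** The arc-cosine function [8] is given by

$$\rho(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad\rho'(\cos\theta)=1-\frac\theta\pi.$$

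The correlation map and tangent kernel of one block are

$$R=\rho^{\circ(l-1)},\qquad \chi=R+\frac12\sum_{r=0}^{l-2}\rho^{\circ r}\prod_{k=r}^{l-2}\rho'\circ\rho^{\circ k}.$$

Write $w_j=\kappa_j^2$ and $S_i=\sum_{j\ge i}w_j>0$. As functions of $q=q_0=\langle\xi,\xi'\rangle$, define

$$q_i=R(q_{i-1}),\quad \gamma_N=q_N,\quad S_i\gamma_i=w_iq_i+S_{i+1}R(\gamma_{i+1}),\quad P_i=\prod_{k=1}^iR'(\gamma_k).\tag{3}$$

Here $q_i$ and $\gamma_i$ are the limiting correlations at $u_i$ and $z_i$. The output covariance is $\Gamma=S_1R(\gamma_1)$. The tangent kernel is $\Theta=\sum_i(\Theta^{a_i}+\Theta^{b_i})$, where

$$\Theta^{a_i}=\chi(q_{i-1})\sum_{j\ge i}w_jP_j\prod_{k=i}^{j-1}R'(q_k),\qquad \Theta^{b_i}=S_i\,\chi(\gamma_i)P_{i-1}.\tag{4}$$

Let $f_0$ have $d$ independent centered Gaussian coordinates with covariance $\Gamma$, independent of the batches. The limiting dynamics and its expected excess loss are

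$$f_{n+1}=f_n-\frac\eta B\sum_{(\xi,\epsilon)\in\mathcal B_n}\Theta(\langle\cdot,\xi\rangle)\big(f_n(\xi)-\epsilon\big),\qquad \mathcal E_T=\mathbb E\|f_T-f^*\|^2.\tag{5}$$

A standard linearization transfers bounds on $\mathcal E_T$ to wide finite networks.

**Proposition 2.1.** *Fix $N,\kappa,B,\eta,T$, and let $X_m$ be the excess loss of (2) after $T$ steps. Then, for every $r>0$,*

$$\liminf_{m\to\infty}\mathbb EX_m\ge\mathcal E_T,\qquad \limsup_{m\to\infty}\mathbb P(X_m>r)\le\mathcal E_T/r.$$

*The same holds for prescribed step sizes that depend on the block and the step, with the block kernels weighted accordingly.*

**Other related works.** Tangent kernels were introduced in [6] and computed for general architectures in [7]. Their power series can be studied through the dual activations of [9].

The closest results concern networks without LSCs. Hayou, Doucet and Rousseau [10] found the rate $j^{-2}$ at which ReLU correlations approach one, and studied the degeneration of the kernel with depth. Xiao, Pennington and Schoenholz [11] found that, at criticality, the mean prediction for centered labels decays inversely with depth. Our lower bound uses the centering of the target in the same spirit. Residual connections are studied in [12, 13]. Chen et al. [14] relate general connectivity to a least Gram eigenvalue and propose an effective depth based on average path length, which differs from (1).

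For DMs, [15, 16] give upper bounds for training two-layer networks in the kernel regime. To our knowledge, no earlier work gives matching bounds on the training time of a deep UNet, or proves a separation in training time between LSC schedules.

## 3 Training-Time Analysis on UNet

We write $\lesssim,\gtrsim,\asymp$ for comparisons up to positive constants, also denoted $c,C$. In Theorems 3.1 and 3.2 these depend only on $l$. In Theorems 3.3 and 3.4 they may also depend on the data distribution, including $d$, and on the noise levels. They never depend on $N,\kappa,B,\eta$ or $T$. All proofs are in the Appendix.

### 3.1 Forward Propagation

We first measure how well the decoder distinguishes two inputs.

**Theorem 3.1.** *Let $q=\cos\theta$ with $0<\theta\le\pi/2$. For every schedule, the limiting decoder angles $\beta_i=\arccos\gamma_i$ satisfy*

$$\beta_i^2\asymp\frac{\sum_{j\ge i}\kappa_j^2\,(j+1/\theta)^{-2}}{\sum_{j\ge i}\kappa_j^2}.$$

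*In particular, $\theta/D\lesssim\beta_1\lesssim1/D$.*

The $j$-th LSC carries energy $\kappa_j^2$, of which only a fraction of order $j^{-2}$ depends on the input. A deep LSC thus adds an almost constant vector, which dilutes the signal from the shallow ones.

### 3.2 Backward Propagation

The part of the gradient shared by all inputs limits the step size. The part that varies with the input drives learning. The next theorem compares the two. For power series, $U\succeq V$ means that $U-V$ has nonnegative coefficients.

**Theorem 3.2.** *For every schedule and $0<\theta\le\pi/2$,*

$$0\le\Theta(\cos\theta)-\Theta(0)\le\frac{C\,\Theta(0)}{D\,\theta^4},\tag{6}$$

$$\Theta-\Theta(0)\succeq\frac{c\,\Theta(0)}{D}\big(\rho-\rho(0)\big).\tag{7}$$

*Moreover, each block $e\in\{a_i,b_i\}$ satisfies*

$$0\le\Theta^e(\cos\theta)-\Theta^e(0)\le\frac{C\,\Theta^e(1)}{D\,\theta}.\tag{8}$$

Inequality (6) limits the learning speed of every mean-zero function. Inequality (7) shows that $\Theta/\Theta(0)$ contains a fixed universal kernel with weight of order $1/D$.

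### 3.3 Training Time

We can now state the main result.

**Theorem 3.3.** *In the setting of Section 2, the following hold for every depth, schedule and batch size.*

*(i) For every step size $\eta>0$ and every $T\ge1$,*

$$\mathcal E_T\ge G\,(1-CT/D).$$

*If $\eta\Theta(0)\ge3$, then in fact $\mathcal E_T\ge4^Td/\pi$.*

*(ii) For every $\delta>0$ there are constants $A_\delta,C_\delta$, independent of $N,\kappa,B$, such that*

$$T\ge C_\delta D\quad\text{and}\quad\eta=\frac{A_\delta D}{T\,\Theta(0)}\qquad\Longrightarrow\qquad\mathcal E_T\le\delta .$$

*Consequently, let $0<\delta<G$, and let $T_\delta(\kappa)$ be the least $T$ for which some constant step size gives $\mathcal E_T\le\delta$. Then, with constants that also depend on $\delta$,*

$$T_\delta(\kappa)\asymp D(\kappa).$$

The theorem connects instability with speed. A step size that is too large makes one mode alternate in sign and grow exponentially. A step size that avoids this learns the denoiser at a rate of at most order $1/D$. Larger batches do not help, because the obstruction is already present in the mean dynamics.

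The forward pass alone would suggest a different exponent. If only the output matrix is trained, the kernel is $\Gamma$. Theorem 3.1 gives $0\le\Gamma-\Gamma(0)\lesssim\Gamma(0)/D^2$, and the proof of (i) then gives a lower bound of order $D^2$ steps. Training the hidden layers reduces this to $D$.

### 3.4 Robustness to Learning-Rate Tuning

One may try to replace LSC scaling by warm-up, decay or blockwise learning rates. Give block $e$ a prescribed step size $\eta_{n,e}\ge0$ at step $n$. Then $k_n=\sum_e\eta_{n,e}\Theta^e$ replaces $\eta\Theta$ in (5).

We say that step $n$ *does not overshoot* if the $B\times B$ matrix $\big(k_n(\langle\xi,\xi'\rangle)/B\big)$ of its batch has norm at most 2 almost surely. Equivalently, the step cannot increase the loss on its own batch, whatever the residuals are.

**Theorem 3.4.** *In the setting of Section 2, for any prescribed step sizes that do not overshoot,*

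$$\mathcal E_T\ge G\,(1-CBT/D).$$

Under any such tuning, the standard UNet therefore needs at least order $\sqrt N$ samples.

## 4 Consequences for Scaling Long Skip Connections

### 4.1 Constant Scaling

Evaluating (1) gives the following orders for $T_\delta$. We take $\kappa_N=1$ as in [1], and fix $\lambda\in(0,1)$.

| Schedule | $\kappa_i$ for $i<N$ | Order of $T_\delta$ |
|---|---|---|
| No LSCs | $0$ | $N$ |
| Reversed CS | $\lambda^{N-i}$ | $N$ |
| Standard UNet | $1$ | $\sqrt N$ |
| Uniform scaling | $1/\sqrt2$ | $\sqrt N$ |
| Power law, $0<p<1/2$ | $i^{-p}$ | $N^{1/2-p}$ |
| Critical power law | $i^{-1/2}$ | $\sqrt{\log N}$ |
| Power law, $p>1/2$ | $i^{-p}$ | $1$ |
| CS | $\lambda^{i-1}$ | $1$ |
| Outermost LSC only | $\mathbf 1_{i=1}$ | $1$ |

CS thus gains an unbounded factor over the standard UNet, while uniform scaling changes at most a constant. The schedules with bounded training time can be described completely.

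**Corollary 4.1.** *In the setting of Theorem 3.3, fix $0<\delta<G$.*

*(i) If $\kappa_1=1$, then $T_\delta(\kappa)\asymp(\sum_j\kappa_j^2)^{1/2}$.*

*(ii) A family of schedules has bounded $T_\delta$ if and only if there are $J$ and $p>0$ such that every member satisfies $\sum_{j\le J}\kappa_j^2\ge p\sum_j\kappa_j^2$.*

In [1], the decay rate is selected by a heuristic that keeps $\sum_j\kappa_j^2$ in a fixed interval. Part (i) shows that this statistic determines the training time when $\kappa_1=1$. It is not sufficient in general, since reversed CS also has a bounded sum.

### 4.2 Learnable Scaling

Differentiating (1) gives

$$\frac{\partial D^{-2}}{\partial\kappa_j^2}=\frac{j^{-2}-D^{-2}}{S_1}.$$

Strengthening an LSC therefore lowers $D$ exactly when its level is below $D$. This is consistent with the decaying coefficients learned in [1]. It is also consistent with the experiments of [17], which attribute the benefit of LSCs to carrying input information into the decoder. We do not analyze the dynamics of learned coefficients.

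## 5 Discussion

**Relationship between depth and speed.** Fast training does not require suppressing the deep path. With only $\kappa_1=\kappa_N=1$, half of the energy entering the last block has passed through the whole network, and yet $D\le\sqrt2$. Switching on all the other LSCs at unit strength raises the training time to order $\sqrt N$.

**Limitations.** The width tends to infinity with all other parameters fixed, and we give no rate in the width. The results do not cover feature learning, Adam, attention, downsampling, or blocks with normalization or residual connections. The constants depend on the data and the target accuracy. The theorem therefore gives the dependence on depth and schedule, and does not predict the numerical factor 1.5 observed in [1]. We report no experiments.

**Conclusion.** For wide fully connected ReLU UNets in the kernel regime, the single quantity $D(\kappa)$ determines the order of the SGD training time on the diffusion loss. The standard UNet pays the square root of its depth. Any schedule with $\kappa_1=1$ and a bounded sum of squares removes that cost.

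## References

[1] Z. Huang, P. Zhou, S. Yan, L. Lin. ScaleLong: Towards more stable training of diffusion model via scaling network long skip connection. NeurIPS 2023.

[2] J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS 2020.

[3] O. Ronneberger, P. Fischer, T. Brox. U-Net: Convolutional networks for biomedical image segmentation. MICCAI 2015.

[4] F. Bao et al. All are worth words: A ViT backbone for diffusion models. CVPR 2023.

[5] Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR 2021.

[6] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS 2018.

[7] G. Yang. Tensor Programs II: Neural tangent kernel for any architecture. arXiv:2006.14548.

[8] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS 2009.

[9] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. NeurIPS 2016.

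[10] S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training, ICML 2019; and Exact convergence rates of the neural tangent kernel in the large depth limit, arXiv:1905.13654.

[11] L. Xiao, J. Pennington, S. Schoenholz. Disentangling trainability and generalization in deep neural networks. ICML 2020.

[12] K. Huang, Y. Wang, M. Tao, T. Zhao. Why do deep residual networks generalize better than deep feedforward networks? A neural tangent kernel perspective. NeurIPS 2020.

[13] D. Barzilai, A. Geifman, M. Galun, R. Basri. A kernel perspective of skip connections in convolutional networks. arXiv:2211.14810.

[14] W. Chen, W. Huang, X. Gong, B. Hanin, Z. Wang. Deep architecture connectivity matters for its convergence: A fine-grained analysis. arXiv:2205.05662.

[15] Y. Han, M. Razaviyayn, R. Xu. Neural network-based score estimation in diffusion models: Optimization and generalization. arXiv:2401.15604.

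[16] S. Strasman, S. Surendran, S. Le Corff. Non-asymptotic convergence of stochastic gradient descent in score-based generative models. arXiv:2607.04775.

[17] J. Lei, J. Wu, X. Chu. Let the pixels through: Rethinking long skip connections for scalable pixel diffusion. arXiv:2611.32151.

[18] A. Dieuleveut, F. Bach. Nonparametric stochastic approximation with large step-sizes. Annals of Statistics, 2016.

[19] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML 2019.

[20] M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks, 1993.

## Appendix A. Proofs

Section A.1 collects facts about the inputs and the encoder. Sections A.2 and A.3 prove the kernel estimates, and Sections A.4–A.6 deduce the training results. Section A.7 treats finite width.

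### A.1 Preliminaries

**Lemma A.1.** *We have $\sup_\xi\int\angle(\xi,\xi')^{-8}\,d\mu(\xi')<\infty$. Moreover, the integral operator $K_\rho$ on $L^2(\mu)$ with kernel $\rho(\langle\xi,\xi'\rangle)$ is injective.*

*Proof.* Given $t$, the point $v/\|v\|$ lies on a $d$-dimensional unit sphere. Its density there is $p_t(\mathbf x_t)\|v\|^{d+1}/\sqrt{1+t^2}$, where $p_t$ is the density of $\mathbf x_t$. This is bounded, because $p_t$ is bounded and has Gaussian decay. Hence $\mu\{\xi':\angle(\xi,\xi')\le r\}\le Cr^d$ uniformly in $\xi$. Since $d>8$, the first claim follows.

For a standard Gaussian vector $g$, we have $\rho(\langle\xi,\xi'\rangle)=2\mathbb E[\phi(g\cdot\xi)\phi(g\cdot\xi')]$. So $K_\rho f=0$ implies $\int f(\xi)\phi(g\cdot\xi)\,d\mu=0$ for almost every $g$, and by continuity for every $g$. The first coordinate of $\xi$ is constant and supplies a bias. ReLU units with biases span a dense subspace of the continuous functions on any compact set [20]. Thus $f=0$. ∎

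**Block functions.** We have $\rho(0)=1/\pi$ and $\rho'(q)=\frac12+\frac1\pi\arcsin q$. Hence $\rho$, $\rho'$, $R$, $R'$, $\chi$, $\Gamma$ and all functions in (3) and (4) have power series with nonnegative coefficients, convergent on $[0,1]$. Also $R(1)=R'(1)=1$.

Let $\psi(\theta)=\arccos\rho(\cos\theta)$. Then

$$2\sin^2\frac{\psi(\theta)}2=1-\cos\theta-\frac{\sin\theta-\theta\cos\theta}{\pi}=\frac{\theta^2}2\Big(1-\frac{2\theta}{3\pi}+O(\theta^2)\Big).$$

The last factor is analytic, so $\psi$ is smooth on $[0,\pi/2]$. It satisfies $\psi'>0$, and $\psi(\theta)<\theta$ for $\theta>0$. The angle map of a block, $H=\psi^{\circ(l-1)}$, has the same properties, and

$$H(\theta)=\theta-\tfrac{l-1}{3\pi}\theta^2+O(\theta^3).$$

Put

$$\Lambda(\theta)=-\log R'(\cos\theta)=-\sum_{k=0}^{l-2}\log\big(1-\psi^{\circ k}(\theta)/\pi\big).$$

All summands are smooth and increasing, and the first has derivative at least $1/\pi$. Therefore, on $[0,\pi/2]$,

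$$\Lambda(0)=0,\qquad\Lambda'\asymp1,\qquad\chi(\cos\theta)\asymp1,\qquad\Big|\frac d{d\theta}\chi(\cos\theta)\Big|\lesssim1.\tag{9}$$

From now on put $s=1/\arccos q$ and $\tau_j=s+j$. The value $q=0$ corresponds to $s_0=2/\pi$. A dot denotes $d/ds$.

**Lemma A.2.** *Let $\theta_j=\arccos q_j$. For $s\ge s_0$ and $0\le i\le j$,*

$$\theta_j\asymp\tau_j^{-1},\qquad-\dot\theta_j\asymp\tau_j^{-2},\qquad\dot q_j\asymp\tau_j^{-3},\qquad\prod_{k=i}^{j-1}R'(q_k)\asymp(\tau_i/\tau_j)^3.$$

*Proof.* The numbers $1/\theta_j$ are the iterates of $g(x)=1/H(1/x)$, started at $s$. On $[s_0,\infty)$ the function $g(x)-x$ is continuous and positive, and it has a positive limit. Hence $1/\theta_j\asymp s+j$.

With $\theta=1/x$, the derivative $g'(x)=\theta^2H'(\theta)/H(\theta)^2$ is positive and equals $1+O(x^{-2})$, because the linear terms cancel. Therefore

$$\frac d{ds}\frac1{\theta_j}=\prod_{k<j}g'(1/\theta_k)\asymp1.$$

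This gives the second estimate, and $\dot q_j=-\dot\theta_j\sin\theta_j$ gives the third. The product in the statement equals $\dot q_j/\dot q_i$. ∎

### A.2 The proof of Theorem 3.1

Put

$$Q_i=\sum_{j\ge i}w_j\tau_j^{-2},\qquad\sigma_i=(Q_i/S_i)^{1/2}.$$

We must show that $\beta_i\asymp\sigma_i$. The number $\sigma_i^2$ is a weighted average of a tail of a decreasing sequence. Hence

$$\sigma_{i+1}\le\sigma_i\le1/\tau_i,\qquad\sigma_1\le1/D.\tag{10}$$

Convexity of $R$ gives $R'(\gamma)(1-\gamma)\le1-R(\gamma)\le1-\gamma$. Iterating (3), we obtain

$$\sum_{j\ge i}w_j(1-q_j)\frac{P_j}{P_i}\;\le\; S_i(1-\gamma_i)\;\le\;\sum_{j\ge i}w_j(1-q_j).\tag{11}$$

The right inequality gives $\gamma_i\ge q_i$. With Lemma A.2 it also gives $\beta_i\lesssim\sigma_i$.

For the lower bound, consider $j\ge i$ with $\tau_j\le2/\sigma_i$. By (9), (10) and the upper bound just proved,

$$P_j/P_i\ge\exp\Big(-C\sum_{i<k\le j}\beta_k\Big)\ge e^{-C'j\sigma_i}\ge c.$$

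The remaining indices contribute at most $S_i\sigma_i^2/4=Q_i/4$ to $Q_i$. The left inequality in (11) therefore gives $S_i\beta_i^2\gtrsim Q_i$. The statement about $\beta_1$ follows from $j\le\tau_j\lesssim j/\theta$. ∎

### A.3 The proof of Theorem 3.2

All claims are unchanged when $\kappa$ is multiplied by a constant, so in this section we take $S_1=1$. Then $\sum_jw_j/j^2=D^{-2}$.

**Step 1: the total motion of the decoder angles.** Differentiating (3) gives $S_i\dot\gamma_i=\sum_{j\ge i}w_j\dot q_jP_j/P_i$. By Lemma A.2 and Theorem 3.1,

$$-\dot\beta_i\asymp\frac1{S_i\sigma_i}\sum_{j\ge i}w_j\tau_j^{-3}\frac{P_j}{P_i}.\tag{12}$$

We claim that

$$|\dot\beta_i|\lesssim\tau_i^{-2},\qquad\sum_{i=1}^N|\dot\beta_i|\lesssim1/D.\tag{13}$$

Since $P_j/P_i\le1$, (12) gives $|\dot\beta_i|\lesssim\sigma_i/\tau_i\le\tau_i^{-2}$.

Let $i_0$ be the largest index with $S_{i_0}\ge1/2$. The indices $j\le i_0$ have total weight at least $1/2$, so $\sigma_1\gtrsim1/\tau_{i_0}$. Hence

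$$\sum_{i>i_0}|\dot\beta_i|\lesssim1/\tau_{i_0}\lesssim\sigma_1.$$

For $i\le i_0$ we have $S_i\sigma_i\ge\sqrt{Q_i/2}$. Exchanging sums, using $Q_i\ge Q_j$ for $i\le j$, and setting $Q_{N+1}=0$, we get

$$\sum_{i\le i_0}|\dot\beta_i|\lesssim\sum_jw_j\tau_j^{-3}\frac{j}{\sqrt{Q_j}}\le\sum_j\frac{Q_j-Q_{j+1}}{\sqrt{Q_j}}\le2\sqrt{Q_1}=2\sigma_1 .$$

With (10), this proves (13).

**Step 2: a factor shared by a fixed fraction of the kernel.** Regroup (4) as

$$\Theta=\sum_jw_j\Big[\sum_{i=1}^j\chi(\gamma_i)P_{i-1}+P_jU_j\Big],\qquad U_j=\sum_{i=1}^j\chi(q_{i-1})\prod_{k=i}^{j-1}R'(q_k).\tag{14}$$

We always have $U_j\lesssim j$. At $q=0$, Lemma A.2 gives $U_j\asymp j$. Since every $\beta_k\lesssim1/D$, we also have

$$P_i\asymp1\qquad\text{for }i\le\min(4D,N).\tag{15}$$

Let $J$ be the least index with $\sum_{j\le J}w_j/j^2\ge1/(2D^2)$. Then

$$\frac{S_J}{J^2}\ge\sum_{j\ge J}\frac{w_j}{j^2}\ge\frac1{2D^2}\ge\sum_{j<J}\frac{w_j}{j^2}\ge\frac{1-S_J}{J^2}.$$

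Thus $J\le\sqrt2D$ and $S_J\ge1/2$. In addition, $\sum_{j<D/2}w_j\le(D/2)^2D^{-2}=1/4$. So the indices $j\ge\max(J,D/2)$ have total weight at least $1/2$.

Write $\Theta=P_JV+V_{\rm rest}$. Here $P_JV$ collects the terms $\chi(\gamma_i)P_{i-1}$ in (14) with $i>J$ and the terms $P_jU_j$ with $j\ge J$. Both $V$ and $V_{\rm rest}$ have nonnegative coefficients, and $V_{\rm rest}(0)\lesssim J\lesssim D$.

Each $j\ge\max(J,D/2)$ contributes at least $cw_jD$ to $P_J(0)V(0)$, by (15):

- If $j\le4D$, then $P_jU_j\gtrsim j\gtrsim D$.
- If $j>4D$, there are at least $D$ indices with $J<i\le4D$, and each has $\chi(\gamma_i)P_{i-1}\gtrsim1$.

It follows that

$$\Theta(0)\asymp P_J(0)V(0)\gtrsim D.\tag{16}$$

**Step 3: proof of (7).** At $s=s_0$ we have $\tau_j\asymp j$ and $S_i\sigma_i\le1/D$. By (9), (12) and (15),

$$\frac{\dot P_J}{P_J}\asymp\sum_{i\le J}|\dot\beta_i|\gtrsim D\sum_{i\le J}\sum_{j=i}^J\frac{w_j}{j^3}=D\sum_{j\le J}\frac{w_j}{j^2}\ge\frac1{2D}.$$

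Since $dq/ds=\pi^2/4$ at $s_0$, the derivative in $q$ satisfies $P_J'(0)\gtrsim P_J(0)/D$.

By (3), $P_J=\Phi\circ\rho$ for a power series $\Phi$ with nonnegative coefficients. Expand $\Phi$ about $\rho(0)$. All its derivatives there are nonnegative, $\rho-\rho(0)\succeq0$, and $\rho'(0)=1/2$. Keeping only the linear term gives

$$P_J-P_J(0)\succeq2P_J'(0)\big(\rho-\rho(0)\big).$$

Finally, $\Theta-\Theta(0)\succeq V(0)\big(P_J-P_J(0)\big)$. Together with (16), this proves (7).

**Step 4: proof of (6).** By (9) and (13), each $P_j$ and each $\chi(\gamma_i)$ has logarithmic derivative $O(1/D)$ in $s$. By Lemma A.2, the derivative of the $i$-th summand of $U_j$ is at most

$$C(\tau_i/\tau_j)^3\sum_{k\ge i-1}\tau_k^{-2}\lesssim\tau_i^2/\tau_j^3\le1/\tau_j.\tag{17}$$

Hence $\dot U_j\lesssim1$. Using $\Theta\ge\Theta(0)\gtrsim D$, we obtain

$$\dot\Theta\lesssim\Theta/D+1\lesssim\Theta/D.\tag{18}$$

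Next compare $P_j(q)$ with $P_j(0)$ factor by factor. For $k\le s$, the inequality $\gamma_k\ge q_k$ gives

$$\frac{R'(\gamma_k(q))}{R'(\gamma_k(0))}\le\frac1{R'(q_k(0))}.$$

By Lemma A.2, these ratios have product $O(s^3)$. For $k>s$, (9) and (13) bound the logarithm of the ratio by $Cs/k^2$, and these bounds sum to $O(1)$. So $P_j(q)\lesssim s^3P_j(0)$.

Since $\chi\asymp1$ and $U_j(q)\lesssim j\lesssim U_j(0)$, (14) gives $\Theta(q)\lesssim s^3\Theta(0)$. Insert this in (18) and integrate from $s_0$ to $1/\theta$ to obtain the upper bound in (6). The lower bound holds because the coefficients are nonnegative.

**Step 5: proof of (8).** Both block kernels at level $i$ equal $\chi(1)S_i$ at $q=1$. Step 4 gives $\dot\Theta^{b_i}\lesssim S_i/D$. By (17), the Cauchy–Schwarz inequality and (10),

$$\dot\Theta^{a_i}\lesssim\frac{S_i}D+\sum_{j\ge i}\frac{w_j}{\tau_j}\le\frac{S_i}D+S_i\sigma_i\le\frac{2S_i}D.$$

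Integration in $s$ proves (8). ∎

### A.4 The proof of Theorem 3.3

Let $h=\eta\Theta(0)$. Let $K$ be the integral operator on $L^2(\mu)$ with kernel $\eta\Theta$, acting on each output coordinate. Write $K=h\Pi+\widetilde K$, where $\Pi$ is the projection onto constants, and let $\tilde k$ be the kernel of $\widetilde K$.

A power series in $\langle\xi,\xi'\rangle$ with nonnegative coefficients defines a positive semidefinite operator. Theorem 3.2 and Lemma A.1 therefore give, with $c\le1$,

$$0\le\widetilde K\le K,\qquad\|\widetilde K\|\le\sup_\xi\|\tilde k(\cdot,\xi)\|\le\frac{C_1h}D,\qquad K\ge\frac{ch}DK_\rho.\tag{19}$$

We use the usual bias–variance decomposition for least-squares SGD [18]. By (5),

$$f_{n+1}-f^*=(I-K)(f_n-f^*)+\Delta_n,$$

where $\Delta_n$ has mean zero given the past. Since $f_0$ is centered,

$$\mathcal E_n=\underbrace{\|(I-K)^nf^*\|^2+\mathbb E\|(I-K)^nf_0\|^2}_{\mathrm{Bias}_n}+\sum_{i<n}\mathbb E\|(I-K)^{n-1-i}\Delta_i\|^2.\tag{20}$$

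Write $\Gamma(q)=\sum_kp_kq^k$. Let $L_k$ be the operator with kernel $\langle\xi,\xi'\rangle^k$, which is positive and has trace one. With $\nu_n=\|(I-K)^n\mathbf 1\|^2$,

$$\mathbb E\|(I-K)^nf_0\|^2=d\,p_0\nu_n+d\sum_{k\ge1}p_k\operatorname{tr}\big((I-K)^{2n}L_k\big).\tag{21}$$

**Proof of (i).** Suppose first that $h\le3$. For all real $x$, we have $(1-x)^{2T}\ge1-2Tx$. Since $\Pi f^*=0$, (19) and (20) give

$$\mathcal E_T\ge G-2T\langle f^*,\widetilde Kf^*\rangle\ge G(1-6C_1T/D).$$

Now suppose that $h\ge3$, so that $\langle\mathbf 1,K\mathbf 1\rangle\ge3$. Jensen's inequality for the spectral measure of $\mathbf 1$ gives $\nu_T\ge4^T$. Also $p_0\ge S_1/\pi\ge1/\pi$. By (21), $\mathcal E_T\ge4^Td/\pi\ge G$. This proves (i).

**Proof of (ii).** Set $h=AD/T$. We will first choose $A\ge2$ large and then require $h\le h_0$, with both constants independent of $N,\kappa,B$. Take $h_0\le1/(1+C_1)$, so that $0\le K\le I$.

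*Step 1: the constant function.* We claim that, for $n\ge0$,

$$\nu_n\le e^{-hn}+C\min\{D^{-2},(hnD)^{-1}\}.\tag{22}$$

The spectrum above $h/2$ contributes at most $e^{-hn}$. Since $(K-hI)\mathbf 1=\widetilde K\mathbf 1$, the rest contributes at most $4h^{-2}\|(I-K)^n\widetilde K\mathbf 1\|^2$. By (19), this is $O(D^{-2})$. For $n\ge1$ we also have

$$\|(I-K)^n\widetilde K\mathbf 1\|^2\le\|(I-K)^n\widetilde K(I-K)^n\|\,\|\widetilde K\|\le\frac1{2n}\cdot\frac{C_1h}D,$$

using $\widetilde K\le K$ and $x(1-x)^{2n}\le1/(2n)$ on $[0,1]$. This proves (22).

*Step 2: the initial function.* Since $w_j\le1$, we have $p_0\le S_1=D^2\sum_jw_j/j^2\le2D^2$. By (11) and Lemma A.2,

$$\Gamma(1)-\Gamma(q)\lesssim\sum_{j\ge1}\tau_j^{-2}\le\arccos q.$$

Take $q=0$, and then $q=1-1/r$, for which $1-q^k\ge1/2$ when $k>r$. This gives

$$\sum_{k\ge1}p_k\lesssim1,\qquad\sum_{k>r}p_k\lesssim r^{-1/2}\quad(r\ge1).\tag{23}$$

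Put $\omega_n=1+D^2e^{-hn/2}$. By (21)–(23),

$$d+\mathrm{Bias}_n\le C_2\,\omega_n\qquad\text{for all }n.\tag{24}$$

*Step 3: the final bias.* Inversion reverses the order of positive operators. So (19) gives

$$(I-K)^{2T}\le(I+2TK)^{-1}\le Z_A:=(I+2cAK_\rho)^{-1}.$$

The operator $Z_A$ does not depend on the schedule. It tends strongly to zero as $A\to\infty$, because $K_\rho$ is injective. In particular, $\operatorname{tr}(Z_AL_k)\to0$ for every $k$. By (21)–(23), for every $r\ge1$,

$$\mathrm{Bias}_T\le\langle f^*,Z_Af^*\rangle+C\Big(D^2e^{-AD}+\frac1A+\max_{1\le k\le r}\operatorname{tr}(Z_AL_k)+r^{-1/2}\Big).$$

For $A\ge2$ and $D\ge1$, we have $D^2e^{-AD}\le e^{-A}$. Choose $r$, and then $A=A_\delta$, so that $\mathrm{Bias}_T\le\delta/2$ for every schedule.

*Step 4: the variance.* We have $\eta\Theta(\langle\cdot,\xi\rangle)=h\mathbf 1+\tilde k(\cdot,\xi)$. By (19) and (22), uniformly in $\xi$,

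$$\|(I-K)^j\eta\Theta(\langle\cdot,\xi\rangle)\|^2\le v_j:=Ch^2(e^{-hj}+D^{-2}).$$

The variance of a batch average is at most the second moment of one summand. Also, $\mathbb E|f_i(\xi)-\epsilon|^2\le d+\mathcal E_i$ for a fresh sample. Hence

$$\mathcal E_n\le\mathrm{Bias}_n+\sum_{i<n}v_{n-1-i}\,(d+\mathcal E_i).\tag{25}$$

For $n\le T=AD/h$, summing geometric series gives

$$\sum_{i<n}v_{n-1-i}\,\omega_i\lesssim h^2\Big(\frac{D^2e^{-hn/2}}h+\frac1h+\frac n{D^2}\Big).$$

The sum is therefore at most $C_3Ah\,\omega_n$.

If $C_3Ah\le1/2$, then (24), (25) and induction give $d+\mathcal E_n\le2C_2\omega_n$ for $n\le T$. Since $\omega_T\le1+D^2e^{-D}\le2$, another use of (25) gives

$$\mathcal E_T\le\delta/2+4C_2C_3Ah.$$

Choose $h_0$ small enough that $C_3Ah_0\le1/2$ and $4C_2C_3Ah_0\le\delta/2$. The condition $h\le h_0$ is then $T\ge C_\delta D$, with $C_\delta=A_\delta/h_0$. ∎

### A.5 The proof of Theorem 3.4

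Let $K_n$ be the operator with kernel $k_n$. The diagonal entries of the batch matrix give $k_n(1)\le2B$.

In a feature space for $k_n$, the covariance operator of the batch has the same norm as the batch matrix. Its expectation has the same norm as $K_n$. Hence $0\le K_n\le2I$, and $\|I-K_n\|\le1$.

Since $f^*$ has mean zero, (8) and Lemma A.1 give

$$\|K_nf^*\|\lesssim k_n(1)\sqrt G/D\lesssim B\sqrt G/D.$$

Now $\mathbb Ef_0=0$ and $\mathbb Ef_{n+1}=(I-K_n)\mathbb Ef_n+K_nf^*$. Therefore $\|\mathbb Ef_T\|\lesssim BT\sqrt G/D$, and

$$\mathcal E_T\ge\|\mathbb Ef_T-f^*\|^2\ge G-2\sqrt G\,\|\mathbb Ef_T\|\ge G(1-CBT/D).\qquad∎$$

### A.6 The proof of Corollary 4.1

By Theorem 3.3, it suffices to estimate $D$. If $\kappa_1=1$, the denominator in (1) lies between $1$ and $\pi^2/6$. This proves (i).

The condition in (ii) gives $D^2\le J^2/p$. Conversely, if $D\le D_0$, then for every $J$,

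$$D_0^{-2}\le S_1^{-1}\sum_{j\le J}w_j+J^{-2}.$$

Take $J\ge\sqrt2D_0$ and $p=1/(2D_0^2)$. ∎

### A.7 The proof of Proposition 2.1

We use the following case of the Master Theorem of [7].

> Consider finitely many forward and backward passes of a fixed network built from independent Gaussian matrices and polynomially bounded coordinatewise maps with polynomially bounded derivatives. Assume that the output matrix is centered, independent of the other weights, and used only at the output. Multiply the backward vectors by $\sqrt m$. Then the coordinate average of any polynomially bounded function of the forward and backward vectors converges almost surely to its expectation under limiting variables $Z$. Coordinatewise maps act directly on these variables. For a matrix $W$ with entry variance $\sigma^2/m$, the variables $Z^{Wx}$ are centered and jointly Gaussian, with covariances $\sigma^2\mathbb E[Z^xZ^{x'}]$. Families belonging to different matrices are independent, where $W$ and $W^\top$ count as different.

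The first preactivations and the rescaled rows of the output matrix serve as the initial Gaussian vectors. In this section, constants may depend on all fixed parameters.

**Initialization.** In the limit, a block preserves variance and maps a correlation $q$ to $R(q)$. The two summands of $z_i$ are outputs of different matrices, so their covariances add. This gives the recursions in (3) and the output covariance $\Gamma$.

Backpropagation through a block with input correlation $q$ multiplies the backward covariance by $R'(q)$. That covariance is therefore $P_i$ at $z_i$. The two backward contributions at $u_i$ also come from different matrices. So the covariance at $u_i$ is $\sum_{j\ge i}w_jP_j\prod_{k=i}^{j-1}R'(q_k)$.

The gradient with respect to a matrix is the outer product of its backward and forward vectors. For a block with unit input variance and unit backward covariance, $W_l$ contributes $R$ to the normalized gradient inner product. The matrix $W_{r+1}$ contributes $\frac12\rho^{\circ r}\prod_{k=r}^{l-2}\rho'\circ\rho^{\circ k}$. These add up to $\chi$. Distinct output coordinates have uncorrelated backward vectors. Hence, at the initial weights $W^0$,

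$$m^{-1}\nabla F(\xi)\nabla F(\xi')^\top\to\Theta(\langle\xi,\xi'\rangle)I_d.\tag{26}$$

**Linearization.** We count the gates that change, as in [19]. Fix $r_0$ and consider all $W$ with $\|W-W^0\|_F\le r_0/\sqrt m$. With probability tending to one, all initial matrices have operator norm at most 4. On this event, the following hold uniformly in $W$ and $\xi$:

- Hidden vectors have norm $O(\sqrt m)$.
- Hidden vectors and the output differ from their initial values by $O(1)$.
- Backward vectors have norm $O(1)$.

Fix $\xi$ and $\zeta>0$. A gate can change only if its initial preactivation has absolute value at most $\zeta$, or if that preactivation moves by at least $\zeta$. The first kind make up a fraction $O(\zeta)+o_{\mathbb P}(1)$ of all gates, because the limiting preactivations are nondegenerate Gaussians. The second kind make up a fraction $O(1/(m\zeta^2))$. So $o_{\mathbb P}(m)$ gates change, uniformly in $W$.

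The rescaled initial backward vectors have bounded empirical fourth moments, by the Master Theorem. By the Cauchy–Schwarz inequality, the unscaled vectors have norm $o_{\mathbb P}(1)$ on the changed coordinates. Induction from the output shows that every backward vector changes by $o_{\mathbb P}(1)$. Thus

$$\sup_W\;m^{-1/2}\|\nabla F(W,\xi)-\nabla F(W^0,\xi)\|=o_{\mathbb P}(1),\tag{27}$$

for any convention $\phi'(0)\in[0,1]$.

Along a segment of weights, $F$ is continuous and piecewise polynomial. Integrating (27) gives

$$F(W,\xi)=F(W^0,\xi)+\nabla F(W^0,\xi)(W-W^0)+o_{\mathbb P}(1),\tag{28}$$

uniformly in $W$. On the operator-norm event, the errors in (26)–(28) are bounded uniformly in $\xi$. By bounded convergence, they also vanish in $L^2(\mu)$, in probability.

**Training.** Condition on the $T$ batches. If the current residuals are $O_{\mathbb P}(1)$, the next step has norm $O_{\mathbb P}(m^{-1/2})$, and the next residuals are again $O_{\mathbb P}(1)$. So for large $r_0$, all iterates stay in the ball with probability arbitrarily close to one.

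Let $\Psi(f)$ denote the result of $T$ steps of (5), started from $f$ and using the same batches. Applying (26)–(28) inductively gives

$$\|F_{\rm trained}-\Psi(F(W^0,\cdot))\|=o_{\mathbb P}(1).$$

The initial outputs are centered and independent of the batches. Their moments of each order are bounded uniformly in $m$ and $\xi$, since they are conditionally Gaussian with variance bounded by a polynomial in the operator norms. Their covariance converges to $\Gamma I_d$.

The function $\Psi(f)$ equals $f$ plus a linear combination, with bounded coefficient functions, of the sampled values of $f$ and the labels. Hence

$$Y_m=\|\Psi(F(W^0,\cdot))-f^*\|^2$$

has bounded second moment, and $\mathbb EY_m\to\mathcal E_T$. We have shown that $\sqrt{X_m}=\sqrt{Y_m}+o_{\mathbb P}(1)$. Uniform integrability of $Y_m$ gives the first claim, and Markov's inequality gives the second.

The limit (26) was computed separately for each block. The same argument therefore applies to prescribed step sizes that depend on the block and the step. ∎
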